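# The interaction range of differential relaxation systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how local a physical realization of a spatially invariant relaxation system can be. We consider relaxation systems on $\mathbb R^s$ given by a constant-coefficient evolution PDE with constant input and output matrices, and we seek a realization with finitely many fields that is internally of relaxation type. It is shown that its generator can be chosen to be a differential operator if $s=1$ and an operator of finite range if $s=2$. For every $s$, it can be chosen within $O(1/R)$ of the operators of range $R$, in a Sobolev operator norm. An explicit second-order system shows that the range cannot always be made arbitrarily small for $s=2$, and that the exponent in $O(1/R)$ is optimal for $s\ge3$.

## I. Introduction

A linear time-invariant (LTI) system is of relaxation type if its impulse response is completely monotone. Willems [2], [3] showed that this external property is equivalent to an internal one: the system has a realization with $A=A^*\le0$ and $C=B^*$. Such a realization can be read as a bank of unit capacitors attached to a resistive network. The energy in the capacitors is the quadratic functional of the past input defined by the Hankel operator [4].

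Donchev, Shali and Sepulchre [1] extended this theory to linear time-and-space-invariant (LTSI) systems. They showed that both the external and the internal property can be checked one spatial frequency at a time. Their guiding example, the RC line, has a further feature that no single frequency can detect: its resistors connect only neighbouring points. This suggests the following question. *If a relaxation system is governed by a PDE, how far must the resistive couplings reach in a realization that is internally of relaxation type?*

The question appears to be new, but several lines of work bear on it. Pillai and Willems [5] linked storage functions for PDEs to sums of squares. Hanselka [6] proved that a real-rooted polynomial with one polynomial parameter is the characteristic polynomial of a symmetric polynomial matrix; see [7] for a related spectral result on relaxational PDEs in one space dimension. A multiple of a real-rooted polynomial has a symmetric representation over any Dedekind domain [8], and over any integral domain if the roots never collide [9]. In general, sums of squares obstruct such representations [10]. These results concern poles, whereas a realization must also reproduce residues, including at frequencies where poles collide or cancel.

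Two other results are close in spirit. Dritschel, Klep, McCullough and Volčič [11], extending Scheiderer [12], factor nonnegative matrix polynomials on compact smooth surfaces. That theorem factors a quadratic form, without symmetrizing any dynamics, and needs a compact frequency domain. Parusiński and Rainer [13] construct Lipschitz lifts from orbit spaces, with one parameter for compact groups and with several parameters for finite groups. Our problem involves the unitary group and several parameters.

In this paper, we answer the question in every dimension for evolution PDEs with constant input and output matrices. We assume neither minimality, ellipticity nor separation of the poles, and we allow finitely many additional fields. The *tail* of a generator is its distance to the operators of range $R$ (Definition 1).

| Dimension | Always achievable | Impossible for an explicit example |
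|---|---|---|
| $s=1$ | range zero (Theorem 1) | |
| $s=2$ | finite range (Theorem 2) | arbitrarily small range (Theorem 4) |
| $s\ge3$ | tail $O(R^{-1})$ (Theorem 3) | tail $O(R^{-1-\epsilon})$ (Theorem 4) |

Theorem 1 adapts the method of [6] and serves mainly as a tool. The main contributions are Theorems 2–4. As a by-product, every relaxation system in the class of [1] has a realization in that class that is internally of relaxation type, a point left unresolved in [1, Remark 1].

Section II introduces the example, and Section III collects notation and preliminaries. Sections IV, V and VI construct realizations on the line, in the plane and in arbitrary dimension. Section VII proves the lower bounds, and Section VIII concludes.

## II. Coupled diffusion and relaxation

We begin with a system of diffusion equations that is of relaxation type but has no evident local symmetric form. The following matrix goes back to Choi and Lam [14]:

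$$
Q(\zeta)=\begin{bmatrix}\zeta_1^2+\zeta_3^2&-\zeta_1\zeta_2&-\zeta_1\zeta_3\\-\zeta_1\zeta_2&\zeta_2^2+\zeta_1^2&-\zeta_2\zeta_3\\-\zeta_1\zeta_3&-\zeta_2\zeta_3&\zeta_3^2+\zeta_2^2\end{bmatrix}.
$$

Its principal minors of order two are $\zeta_1^4+\zeta_1^2\zeta_3^2+\zeta_2^2\zeta_3^2$ and its cyclic permutations. Its determinant

$$
\det Q=\zeta_1^4\zeta_2^2+\zeta_2^4\zeta_3^2+\zeta_3^4\zeta_1^2-3\zeta_1^2\zeta_2^2\zeta_3^2 \tag{1}
$$

is nonnegative by the inequality of arithmetic and geometric means. Hence $Q\ge0$ on $\mathbb R^3$.

For a frequency $\omega\in\mathbb R^s$, put $\zeta=(\omega_1,\omega_2,1)$ if $s=2$ and $\zeta=(\omega_1,\omega_2,\omega_3)$ if $s\ge3$. Let $\mathcal Q$ be the differential operator with symbol $Q(\zeta)$, and let $e=(1,0,0)^\top$. With $z_1,z_2$ taking values in $\mathbb C^3$, consider

$$
\Sigma_s:\quad
\begin{cases}
\partial_tz_1=(\Delta-2)z_1+\mathcal Qz_2+eu,\\
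\partial_tz_2=(\Delta-2)z_2+z_1,\\
\quad\ y=e^\top z_1.
\end{cases}
$$

The symbol of the generator is

$$
A=-\gamma I+D,\qquad \gamma=2+|\omega|^2,\qquad D=\begin{bmatrix}0&Q\\I&0\end{bmatrix}.
$$

Since $D^2=Q\oplus Q$, the impulse response at frequency $\omega$ is

$$
g_\omega(t)=\exp(-\gamma t)\,e^\top\cosh(tQ^{1/2})\,e. \tag{2}
$$

We have $\|Q\|\le\operatorname{tr}Q=2|\zeta|^2\le\gamma^2/2$. Therefore (2) is a nonnegative combination of decaying exponentials, and $\Sigma_s$ is of relaxation type. It is also well posed and exponentially stable, because $\|D\|\le2\gamma$ gives

$$
\|\exp(tA)\|\le(1+2\gamma t)\exp\big(-(1-2^{-1/2})\gamma t\big).
$$

Replacing both off-diagonal blocks of $D$ by $Q^{1/2}$ preserves (2) and makes the generator self-adjoint and nonpositive. It also destroys locality. We will see that finite range can be recovered in the plane, but not in three dimensions.

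## III. Notation and preliminaries

We write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and use $c$ for constants that may change from line to line. For a matrix function $M$, the function $M^*$ is its conjugate transpose at real arguments. The words real, Hermitian and nonnegative refer to the real arguments at which a function is defined. As in [1], fields are complex valued.

### A. The range of a translation-invariant operator

We identify a translation-invariant operator with its symbol.

**Definition 1.** A continuous symbol $K$ of polynomial growth has *range at most* $R$ if its convolution kernel is supported in the closed ball of radius $R$. For $k\ge0$, the *tail* of a symbol $A$ is

$$
\tau_k(A,R)=\inf_K\ \sup_{\omega}\ \langle\omega\rangle^{-k}\|A(\omega)-K(\omega)\|,
$$

where $K$ runs over the symbols of range at most $R$.

The tail is a distance in the norm of operators from the Sobolev space $H^k$ to $L_2$. The symbols of range zero are the polynomials, and the range of a product is at most the sum of the ranges.

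Fix a Schwartz function $\psi$ whose Fourier transform is constant near the closed unit ball, with $\int\psi=1$. A symbol $K$ of range at most $R$ satisfies $K=K*R^s\psi(R\,\cdot)$. Differentiating gives Bernstein's inequality: if $\|K(\omega)\|\le a\langle\omega\rangle^k$, then

$$
\|\partial^\beta K(\omega)\|\le c\,a\,R^{|\beta|}(1+R^{-1})^k\langle\omega\rangle^k. \tag{3}
$$

Here $c$ depends only on $s$, $k$ and $\beta$, and not on the size of the matrix $K$.

### B. LTSI relaxation systems

An LTSI system in the sense of [1] has the form

$$
\Sigma:\quad \dot z=\mathcal Az+\mathcal Bu,\qquad y=\mathcal Cz,
$$

with state space $L_2(\mathbb R^s,\mathbb C^n)$. The operators have continuous symbols $A,B,C$, the symbols $B$ and $C$ are bounded, and $\mathcal A$ generates a $C_0$-semigroup. We call $n$ the number of *fields*, and we take $m$ inputs and $m$ outputs.

By [1, Theorem 1] and Bernstein's theorem on completely monotone functions, $\Sigma$ is of relaxation type if and only if its Markov parameters satisfy

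$$
M_k(\omega):=C(\omega)A(\omega)^kB(\omega)=\int\lambda^k\,d\mu_\omega(\lambda),\qquad k\ge0,
$$

where each $\mu_\omega$ is a finitely supported nonnegative matrix measure on $(-\infty,0]$. Each frequency then has a minimal realization that is internally of relaxation type, and it is unique up to a unitary change of coordinates [2], [3].

**Definition 2.** The system $\Sigma$ is *differential of order* $d\ge1$ if $A$ is a polynomial of degree at most $d$ and $B,C$ are constant. A *symmetric realization* of an LTSI system is a pair of continuous symbols $(\tilde A,\tilde B)$, of any finite size, such that

$$
\tilde A=\tilde A^*\le0,\qquad \tilde B^*\tilde A^k\tilde B=M_k\quad\text{for all }k\ge0. \tag{4}
$$

In (4), $\tilde A$ generates a contraction semigroup, and $\tilde B$ is bounded because $\tilde B^*\tilde B=M_0$. The symmetric realizations are thus the LTSI systems that are internally of relaxation type and have the same impulse response as $\Sigma$. Their storage is $\int|z(x)|^2dx$ by [1, Theorem 4].

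We use two reductions. First, suppose that $\Sigma$ is of relaxation type and that a Hermitian $\tilde A$ satisfies the moment equations in (4). The spectral measure of $\tilde A(\omega)$, compressed by $\tilde B(\omega)$, is then $\mu_\omega$. We may therefore replace $\tilde A$ by its *nonpositive part* $\min(\tilde A,0)$. This operation is the Frobenius-norm projection onto a closed convex cone, so it is Lipschitz.

Second, for a differential relaxation system with nonzero impulse response, we may assume that $M_0=I$. Indeed, write the constant matrix $M_0$ as $\Gamma^*\Gamma$, where $\Gamma$ has a right inverse $\Gamma^+$. Each atom of $\mu_\omega$ vanishes on $\ker\Gamma$. It suffices to realize $(A,B\Gamma^+,(\Gamma^+)^*C)$ and to multiply the resulting $\tilde B$ by $\Gamma$.

## IV. Zero range and relaxation on the line

In this section, we construct a polynomial model of the Hankel form for $s\le2$ and show that it has an orthonormal basis when $s=1$. The use of invariant lattices follows [6], [8]. The use of reflexive modules to obtain minimal polynomial realizations goes back to [15].

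We need the sign-changing criterion [16, Theorem 4.5.1]. For an irreducible $\pi\in\mathbb R[\omega]$, the following are equivalent: $\pi$ changes sign on $\mathbb R^s$; $\pi$ divides every polynomial that vanishes on its real zeros; $-1$ is not a sum of squares in the fraction field of $\mathbb R[\omega]/(\pi)$.

**Lemma 1.** *Let $s\le2$. Let $A,B,C$ be polynomial matrices, with $A$ of size $n$, such that $M_k=CA^kB$ are the moments of a nonnegative matrix measure on $\mathbb R$ at each real $\omega$. Let $r\le n$ be the maximal rank of the Hankel matrix $[M_{j+k}(\omega)]$. Then there are polynomial matrices $H,T$ of size $r\times r$ and $B_0$ of size $r\times m$ such that*

$$
H\ge0,\qquad \det H\not\equiv0,\qquad HT=T^*H,\qquad M_k=B_0^*HT^kB_0. \tag{5}
$$

*Moreover, the characteristic polynomial of $A$ annihilates $T$. Every irreducible factor of $\det H$ in $\mathbb C[\omega]$ is, up to a constant, real and of constant sign.*

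*Proof.* Let $\mathsf P=\mathbb C[\omega]$ and $\mathsf F=\mathbb C(\omega)$. Define a Hermitian form on $\mathsf F[\lambda]^m$ by

$$
h(\lambda^jv,\lambda^kw)=v^*M_{j+k}w,\qquad v,w\in\mathsf F^m.
$$

The quotient $W$ by the radical has dimension $r$, and $h(v,v)$ is a nonnegative rational function for all $v\in W$. Multiplication by $\lambda$ is self-adjoint on $W$. By the Cayley–Hamilton theorem, it is annihilated by the characteristic polynomial of $A$. Let $b_1,\dots,b_m\in W$ be the images of the standard basis vectors.

For a $\mathsf P$-submodule $\Lambda\subset W$, put $\Lambda^\#=\{v\in W:h(\Lambda,v)\subset\mathsf P\}$. Call $\Lambda$ *admissible* if it contains the $b_j$, is invariant under $\lambda$, and satisfies $\Lambda\subset\Lambda^\#$. The module $\Lambda_0$ generated by the $\lambda^kb_j$ with $k<n$ is admissible and spans $W$. Every admissible module lies in the finitely generated module $\Lambda_0^\#$, so there is a maximal one, say $\Lambda$.

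Since $\Lambda^{\#\#}$ is admissible and contains $\Lambda$, the module $\Lambda$ is reflexive. A finitely generated reflexive module over a polynomial ring in at most two variables is projective, and hence free [17]. In a basis of $\Lambda$, let $H$, $T$ and $B_0$ represent $h$, $\lambda$ and the $b_j$. This gives (5).

Let $\pi$ be an irreducible factor of $\det H$. There is $w\in\mathsf P^r$, not divisible by $\pi$, with $Hw\in\pi\mathsf P^r$. Hence the $\lambda$-invariant module

$$
\Lambda'=\{v\in\Lambda^\#:\pi v\in\Lambda\}
$$

contains $w/\pi$ and is strictly larger than $\Lambda$. For $v\in\Lambda'$, we have $h(v,v)=f/\pi$ with $f\in\mathsf P$.

If $\pi$ and $\pi^*$ are coprime, then $f/\pi=f^*/\pi^*$ forces $\pi\mid f$. Otherwise we may take $\pi$ real. Suppose that it changes sign. Since $f\pi\ge0$, the polynomial $f$ vanishes at every nonsingular real zero of $\pi$. Thus $\pi$ divides $f\,\partial_j\pi$ for each $j$, and again $\pi\mid f$. In both cases, polarization shows that $\Lambda'$ is admissible, contradicting maximality. ∎

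The next lemma is a case of a theorem of Harder and Djoković [18]. We include its short proof.

**Lemma 2.** *Let $\mathsf K$ be $\mathbb C$ or $\mathbb C(\xi)$. If $H\ge0$ is an invertible matrix over $\mathsf K[\eta]$, then $H=P^*P$ with $P$ invertible over $\mathsf K[\eta]$.*

*Proof.* The diagonal entries of $H$ are nonzero and have even degrees $2d_j$ in $\eta$. Choose a basis that minimizes $\sum d_j$. By the Cauchy–Schwarz inequality, $\deg H_{jk}\le d_j+d_k$. Let $H_\infty$ be the matrix of the coefficients of $\eta^{d_j+d_k}$ in $H_{jk}$.

Suppose that $H_\infty v=0$ with $v\ne0$, and choose $j$ with $v_j\ne0$ and $d_j$ maximal. Replacing the basis vector $e_j$ by $\sum_kv_k\eta^{d_j-d_k}e_k$ lowers $d_j$, a contradiction. Therefore $2\sum d_j=\deg\det H=0$, and $H$ has entries in $\mathsf K$. Diagonalize it by congruence, and note that every nonnegative element of $\mathsf K$ has the form $a^*a$. ∎

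**Theorem 1.** *Let $\Sigma$ be a differential relaxation system of order $d$ on $\mathbb R$, and let $r\le n$ be its maximal Hankel rank. Then $\Sigma$ has a symmetric realization with $r$ fields that is differential of order $d$ and satisfies $\|\tilde A(\omega)\|\le\|A(\omega)\|$.*

*Proof.* An irreducible complex polynomial in one variable is linear, so it cannot be real and of constant sign. Hence $\det H$ is constant in Lemma 1. Write $H=P^*P$ by Lemma 2, and put $\tilde A=PTP^{-1}$ and $\tilde B=PB_0$. By (5), $\tilde A$ is Hermitian and $\tilde B^*\tilde A^k\tilde B=M_k$.

Every eigenvalue of $\tilde A(\omega)$ is an eigenvalue of $A(\omega)$. This gives the norm bound, and hence the degree bound. The polynomial $\tilde B$ is bounded, and therefore constant. At all but finitely many $\omega$, the realization is minimal, so the eigenvalues of $\tilde A(\omega)$ lie in the support of $\mu_\omega$. By continuity, $\tilde A\le0$ everywhere. ∎

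## V. Finite range and relaxation in the plane

In this section, $s=2$ and $\omega=(\xi,\eta)$. We first double the number of fields to obtain a symmetric model whose denominators depend only on $\xi$ and have no real zeros. Its kernels decay exponentially. We then truncate them and compensate for the error exactly by adding further fields.

**Lemma 3.** *Let $H,T$ be as in Lemma 1. There are a real polynomial $p(\xi)\ge1$, a nonzero real polynomial $\delta(\xi)$ with only real zeros, and rational matrices $S=S^*$, $V_0$ and $L$, such that $pS$, $pV_0$ and $pL$ are polynomial and*

$$
V_0^*V_0=H,\qquad SV_0=V_0T,\qquad LV_0=\delta I. \tag{6}
$$

*Proof.* Let $\pi$ be an irreducible factor of $\det H$ of positive degree in $\eta$. By Lemma 1 and the sign-changing criterion, $-1$ is a sum of squares in the field $\mathbb R(\xi)[\eta]/(\pi)$. Witt's theorem [19] states that in a function field of one variable over $\mathbb R$, every sum of squares is a sum of two squares. Hence $1+\theta^*\theta\equiv0\pmod\pi$ for some $\theta\in\mathbb C(\xi)[\eta]$.

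If $f=1+\theta^*\theta$, then replacing $\theta$ by $\theta(1+f/2)$ replaces $f$ by $(3f^2+f^3)/4$. Iterating and applying the Chinese remainder theorem, we find $\theta$ such that $\det H$ divides $1+\theta^*\theta$ in $\mathbb C(\xi)[\eta]$. Put

$$
H_2=\begin{bmatrix}H&\theta I\\\theta^*I&(1+\theta^*\theta)H^{-1}\end{bmatrix},\qquad
T_2=\begin{bmatrix}T&0\\0&T^*\end{bmatrix}.
$$

The entries of $H_2$ lie in $\mathbb C(\xi)[\eta]$. The Schur complement of its first block is $H^{-1}$, so $H_2\ge0$ and $\det H_2=1$. Also, $H_2T_2$ is Hermitian by (5). Write $H_2=P^*P$ by Lemma 2 and set

$$
S=PT_2P^{-1},\qquad V_0=P\begin{bmatrix}I\\0\end{bmatrix},\qquad L=\delta\begin{bmatrix}I&0\end{bmatrix}P^{-1},
$$

where $\delta(\xi)$ clears the real poles of $P^{-1}$. Then $S$ is Hermitian and (6) holds.

For all but finitely many real $\xi$, we have $\|V_0\|^2=\|H\|$ and $\|S\|\le\|T\|$. By interpolation in $\eta$, the coefficients of $V_0$ and $S$ are locally bounded rational functions of $\xi$, so they have no real poles. For $p$, take a large multiple of the squared modulus of the least common denominator of $S$, $V_0$ and $L$. ∎

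Let $\mathcal E$ be the algebra of finite-range symbols in one variable. By the Paley–Wiener–Schwartz theorem, it consists of the entire functions of exponential type with polynomial growth on $\mathbb R$. Akhiezer's factorization theorem [20, Section 7.5] implies that every nonnegative element of $\mathcal E$ equals $|\phi|^2$ for some $\phi\in\mathcal E$.

Let $\mathcal R$ be the algebra generated by the functions $a(\xi)$ and $a(\eta)$ with $a\in\mathcal E$. It contains the polynomials, and its elements have finite range. Call a matrix a *square* if it equals $Y^*Y$ for a rectangular matrix $Y$ over $\mathcal R$. Squares are preserved under addition and under multiplication by nonnegative $a(\xi)$ or $a(\eta)$.

**Lemma 4.** *Let $F$ be a Hermitian polynomial matrix of degree at most $\ell$ in each variable. There is $\epsilon>0$ such that*

$$
w(\xi)w(\eta)I+a(\xi)b(\eta)F
$$

*is a square whenever $a,b,w\in\mathcal E$ are real and $|a(t)|,|b(t)|\le\epsilon\langle t\rangle^{-\ell}w(t)$ on $\mathbb R$.*

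*Proof.* Write $F=\sum\xi^j\eta^kF_{jk}$. The matrix is the average over $0\le j,k\le\ell$ of $w(\xi)w(\eta)I+a_jb_kF'_{jk}$, where

$$
a_j=\xi^ja(\xi)/\epsilon,\qquad b_k=\eta^kb(\eta)/\epsilon,\qquad F'_{jk}=(\ell+1)^2\epsilon^2F_{jk}.
$$

Choose $\epsilon$ so that all $\|F'_{jk}\|\le1$. The term with index $(j,k)$ equals

$$
\frac14\sum_{\sigma,\sigma'=\pm1}\big(w(\xi)+\sigma a_j\big)\big(w(\eta)+\sigma'b_k\big)\big(I+\sigma\sigma'F'_{jk}\big).
$$

Every factor is nonnegative and depends on at most one variable. ∎

**Lemma 5.** *Let $f$ and $q>0$ be real polynomials in one variable, and let $k\ge0$. There are real $\rho\in f+q\mathcal E$ for which $\sup_t\langle t\rangle^k|\rho(t)|$ is arbitrarily small.*

*Proof.* By partial fractions, the kernel of $f/q$ is smooth away from the origin and decays exponentially with all its derivatives. Multiply it by $\chi(x/R)$, where $\chi$ is a smooth, even, compactly supported cutoff equal to one near the origin. The result has a real symbol $f_R\in\mathcal E$, and $f/q-f_R\to0$ in the Schwartz space as $R\to\infty$. Take $\rho=f-qf_R$. ∎

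**Lemma 6.** *Let $H,T$ be as in Lemma 1. There are matrices $V$ and $X=X^*$ over $\mathcal R$ such that $V^*V=H$ and $XV=VT$.*

*Proof.* Take the data of Lemma 3. Applying that lemma with the variables exchanged also gives a polynomial $q(\eta)\ge1$ such that $q^2H$ is a square.

*Step 1: a small left-invertible weight.* Let $\ell\ge1$ bound the degrees of $H$ and $p^2L^*L$. For $\epsilon_0>0$, put

$$
\nu_1(t)=\epsilon_0\Big(\frac{\sin t}{t}\Big)^{\ell},\qquad
\nu_2(t)=\epsilon_0\Big(\frac{\cos t}{t-\pi/2}\Big)^{\ell},\qquad w=\nu_1^2+\nu_2^2.
$$

The function $w$ is bounded above and below by positive multiples of $\epsilon_0^2\langle t\rangle^{-2\ell}$. Expanding $(\sin^2t+\cos^2t)^\ell=1$ shows that $\nu_1$ and $\nu_2$ generate the unit ideal of $\mathcal E$. Hence the column $\nu$ of the four products $\nu_j(\xi)\nu_k(\eta)$ has a left inverse over $\mathcal R$.

Put $\kappa=\nu^*\nu=w(\xi)w(\eta)$. By Lemma 4 with weight one, we can fix $\epsilon_0$ so small that

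$$
I-\kappa p^2L^*L=Z^*Z \tag{7}
$$

for a matrix $Z$ over $\mathcal R$.

*Step 2: construction of $V$.* The polynomials $\delta$ and $p$ are coprime. By Lemma 5, there are real $\rho_1(\xi)$ and $\rho_2(\eta)$ in $\mathcal E$ with

$$
1-\delta^2\rho_1\in p^2\mathcal E,\qquad 1-\rho_2\in q^2\mathcal E.
$$

Choose them so small that $\alpha:=1-\delta^4\rho_1^2\ge1/2$, that $\rho_2\le1$, and that $\frac14\kappa I+\delta^2\rho_1^2\rho_2H$ is a square. The last requirement is met by Lemma 4 with weight $w/2$. Since $\alpha/p^2$ is a nonnegative element of $\mathcal E$, we have $\alpha=|\phi|^2$ with $\phi\in p\mathcal E$.

Consider $N=\alpha p^2\kappa I+\delta^2\rho_1^2H$. It is a sum of four squares:

$$
N=\tfrac14\kappa I+\big(\alpha p^2-\tfrac12\big)\kappa I+\delta^2\rho_1^2\,\frac{1-\rho_2}{q^2}\,q^2H+\big(\tfrac14\kappa I+\delta^2\rho_1^2\rho_2H\big).
$$

Thus $N=Y^*Y$, where $Y$ contains the block $\frac12\nu\otimes I$ and so has a left inverse over $\mathcal R$. Define

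$$
V=\begin{bmatrix}\phi ZV_0\\\delta Y\end{bmatrix}.
$$

Its entries lie in $\mathcal R$ because $\phi\in p\mathcal E$. By (6) and (7),

$$
V^*V=\alpha(H-\kappa p^2\delta^2I)+\delta^2N=H.
$$

Moreover, $JV=\delta I$ for some $J$ over $\mathcal R$.

*Step 3: construction of $X$.* If $E$ has the size of $V$ and $V^*E$ is Hermitian, then

$$
\Xi(E)=\delta(EJ+J^*E^*)-J^*V^*EJ
$$

is Hermitian and satisfies $\Xi(E)V=\delta^2E$. In particular, $X_1=\Xi(VT)$ is a Hermitian matrix over $\mathcal R$ with $X_1V=\delta^2VT$.

To remove the factor $\delta^2$, we work over $\mathcal R[1/p]$. The matrix $U=\begin{bmatrix}\phi Z\\YL\end{bmatrix}$ satisfies $UV_0=V$ and

$$
U^*V=\alpha(I-\kappa p^2L^*L)V_0+\delta L^*N=V_0+\delta^2E_0,
$$

where $E_0=\rho_1^2(\delta L^*H-\delta^2V_0)$. With $E=-USE_0$, it follows that

$$
VT-USU^*V=\delta^2E.
$$

Multiplying by $V^*$ shows that $V^*E$ is Hermitian. Therefore $X_2=USU^*+\Xi(E)$ is Hermitian and satisfies $X_2V=VT$.

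Choose $k$ such that $p^kX_2$ has entries in $\mathcal R$, and real polynomials $a,b$ with $a\delta^2+bp^k=1$. Then $X=aX_1+bp^kX_2$ has the required properties. ∎

**Theorem 2.** *Every differential relaxation system on $\mathbb R^2$ has a symmetric realization in which $\tilde A$ has finite range and $\tilde B$ is constant.*

*Proof.* Assume that $M_0=I$. The triple

$$
A'=\begin{bmatrix}0&-A\\I&0\end{bmatrix},\qquad B'=\begin{bmatrix}B\\0\end{bmatrix},\qquad C'=\begin{bmatrix}C&0\end{bmatrix}
$$

has Markov parameters $M'_{2k}=(-1)^kM_k$ and $M'_{2k+1}=0$. These are the moments of the measure obtained by splitting each atom of $\mu_\omega$ at $\lambda$ equally between $\pm\sqrt{-\lambda}$. Apply Lemmas 1 and 6 to this triple and put $B_1=VB_0$. Then $B_1^*(-X^2)^kB_1=M_k$ for all $k$. In particular, $B_1^*B_1=I$, so

$$
\Theta=\begin{bmatrix}0&B_1^*\\B_1&I-B_1B_1^*\end{bmatrix}
$$

is a Hermitian unitary matrix over $\mathcal R$. The pair $\tilde A=-\Theta(0\oplus X^2)\Theta$, $\tilde B=\begin{bmatrix}I\\0\end{bmatrix}$ satisfies (4). ∎

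**Remark 1.** Applying Lemmas 1 and 6 to the triple $(0,I,F)$ shows that every nonnegative polynomial matrix $F$ on $\mathbb R^2$ is the Hermitian square of a finite-range symbol. This is a counterpart on $\mathbb R^2$ of the bivariate matrix Fejér–Riesz theorem in [11].

## VI. Long range and relaxation in any dimension

In this section, we apply Theorem 1 along every line in frequency space. This shows that the minimal symmetric realization varies in a Lipschitz manner up to unitary equivalence. To remove the unitary ambiguity, we construct a Lipschitz canonical form that uses additional states.

Let $\mathcal P_{n,m}$ be the Euclidean space of pairs $(S,B)$, with $S$ Hermitian of size $n$ and $B$ of size $n\times m$. The unitary group acts by $(S,B)\mapsto(USU^*,UB)$. The transfer function of a pair is $G(\lambda)=B^*(\lambda-S)^{-1}B$. Splitting on a sphere and then rescaling, as in the next proof, is a standard device in lifting problems [13].

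**Lemma 7.** *For all $n\ge0$ and $m\ge1$, there are an integer $N$ and a globally Lipschitz map $\Phi_{n,m}:\mathcal P_{n,m}\to\mathcal P_{N,m}$ that is constant on unitary orbits and preserves the transfer function.*

*Proof.* We use induction on $n$, for all $m$ at once. The case $n=0$ is trivial. Call a map from an invariant open set to some $\mathcal P_{N,m}$ *good* if it is locally Lipschitz, is constant on orbits, and preserves the transfer function.

First, consider the set where the $j$-th column $b_j$ of $B$ is nonzero. Choose a unitary $U$ with $Ub_j=|b_j|e_1$ and write

$$
USU^*=\begin{bmatrix}a&v^*\\v&S_1\end{bmatrix},\qquad UB=\begin{bmatrix}\beta\\B_1\end{bmatrix}.
$$

Locally, $U$ can be chosen smoothly. Another choice leaves $a$ and $\beta$ unchanged and moves $(S_1,[v\ B_1])$ within its orbit. With $K=(\lambda-S_1)^{-1}$, block inversion gives

$$
G=B_1^*KB_1+(\beta^*+B_1^*Kv)(\lambda-a-v^*Kv)^{-1}(\beta+v^*KB_1).
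$$

Hence $G$ depends only on $a$, $\beta$ and the transfer function of $(S_1,[v\ B_1])$. Replacing this pair by its image under $\Phi_{n-1,m+1}$ defines a good map.

Second, consider the set where the $k$-th and $(k+1)$-st ordered eigenvalues of $S$ differ, for $1\le k<n$. The spectral subspaces on the two sides of this gap have smooth local orthonormal frames. They split $(S,B)$ into a parallel connection of pairs of sizes $k$ and $n-k$. Applying $\Phi_{k,m}$ and $\Phi_{n-k,m}$ to these pairs defines a good map.

These finitely many sets $O_l$ cover the unit sphere of the subspace $\operatorname{tr}S=0$, because a pair outside all of them has $B=0$ and scalar $S$. Let $(S^{(l)},B^{(l)})$ be the good map on $O_l$. On the sphere, choose smooth invariant real functions $\chi_l$ and $\chi_l'$, compactly supported in $O_l$, such that $\sum\chi_l^2=1$ and $\chi_l'=1$ on the support of $\chi_l$.

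The parallel connection of the pairs $(\chi_l'S^{(l)},\chi_lB^{(l)})$, extended by zero outside $O_l$, has transfer function $\sum\chi_l^2G=G$. It defines an invariant map on the sphere, which is Lipschitz by compactness. Extend this map to $\operatorname{tr}S=0$ by positive homogeneity of degree one. Then extend it to $\mathcal P_{n,m}$ by requiring that it commute with the shifts $S\mapsto S+aI$.

Both extensions are globally Lipschitz. They preserve transfer functions, since scaling a pair by $t>0$ changes $G(\lambda)$ to $tG(\lambda/t)$ and shifting it changes $G(\lambda)$ to $G(\lambda-a)$. ∎

**Theorem 3.** *Every differential relaxation system of order $d$ on $\mathbb R^s$ has a symmetric realization in which $\tilde B$ is constant and*

$$
\|\tilde A(\omega)-\tilde A(\omega')\|\le c\langle\omega\rangle^{d-1}|\omega-\omega'|\qquad\text{for }|\omega-\omega'|\le1. \tag{8}
$$

*Consequently, $\tau_{d-1}(\tilde A,R)\le c/R$ for all $R\ge1$.*

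*Proof.* Assume that $M_0=I$. Let $\Omega\subset\mathbb R^s$ be the dense open set on which the Hankel rank takes its maximal value $r$. For $\omega\in\Omega$, take a minimal symmetric realization of the form

$$
\left(\begin{bmatrix}M_1(\omega)&E^*\\E&S\end{bmatrix},\ \begin{bmatrix}I\\0\end{bmatrix}\right). \tag{9}
$$

The pair $(S,E)\in\mathcal P_{r-m,m}$ is unique up to unitary equivalence. Replacing it by $\Phi_{r-m,m}(S,E)$ in (9) therefore defines $(\tilde A(\omega),\tilde B)$ unambiguously. The transfer function $(\lambda-M_1-E^*(\lambda-S)^{-1}E)^{-1}$ is unchanged.

Let $\omega,\omega'\in\Omega$ with $0<|\omega-\omega'|\le1$. Parametrize the line through them by arc length $t$, with $t=0$ at $\omega$. The maximal Hankel rank on this line is $r$. Theorem 1 gives a symmetric realization $(A_1(t),B_1)$ of size $r$, which is minimal at both $\omega$ and $\omega'$. Since $B_1$ is a constant isometry, one constant unitary matrix puts it in the form (9) for all $t$.

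The polynomial $A_1$ has degree at most $d$ and satisfies $\|A_1(t)\|\le c\langle\omega\rangle^d$ for $|t|\le\langle\omega\rangle$, with $c$ independent of the line. Markov's inequality for polynomials bounds its derivative on this interval by $c\langle\omega\rangle^{d-1}$. Since $\Phi_{r-m,m}$ is Lipschitz, (8) holds on $\Omega$. Extend $\tilde A$ to $\mathbb R^s$ by continuity and take its nonpositive part. This gives (4) and (8).

Finally, let $\varphi\ge0$ be a Schwartz symbol of range at most one, with $\int\varphi=1$. The symbol

$$
K_R(\omega)=\int\tilde A(\omega-v/R)\,\varphi(v)\,dv
$$

has range at most $R$. Summing (8) along segments gives, for $R\ge1$,

$$
\|\tilde A(\omega)-K_R(\omega)\|\le\frac cR\langle\omega\rangle^{d-1}\int\langle v\rangle^d\varphi(v)\,dv.\qquad∎
$$

The canonical form also settles the existence question for systems that are not differential.

**Corollary 1.** *Every LTSI relaxation system, as defined in Section III-B, has a symmetric realization.*

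*Proof.* For each $\omega$, add uncoupled states to a minimal symmetric realization so as to obtain $(S_\omega,B_\omega)\in\mathcal P_{n,m}$, where the eigenvalues of $S_\omega$ are the real parts of those of $A(\omega)$, with multiplicity.

The orbit of a pair is determined by its Markov parameters and eigenvalues. Indeed, the former determine the reachable part, and the latter then determine the remaining part. If $\omega_j\to\omega$, the pairs $(S_{\omega_j},B_{\omega_j})$ are bounded and their Markov parameters and eigenvalues converge. All their limit points thus lie in the orbit of $(S_\omega,B_\omega)$. Hence $\omega\mapsto\Phi_{n,m}(S_\omega,B_\omega)$ is continuous, and it remains to take the nonpositive part. ∎

**Remark 2.** Theorems 1–3 are compatible with exponential stability. If $\Sigma$ decays at rate $a>0$, then $\mu_\omega$ is supported in $(-\infty,-a]$. Applying the theorems to $A+aI$ and shifting back gives $\tilde A\le-aI$.

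## VII. The limits of locality

In this section, we return to the systems $\Sigma_s$ of Section II. The starting point is an idea from [10]: a polynomial symmetric representation makes Hankel determinants sums of squares. We show that this obstruction persists for short-range realizations and for realizations with a differentiable generator symbol.

Let $(\tilde A,b)$ be a symmetric realization of $\Sigma_s$, and put $S=\tilde A+\gamma I$. By (2),

$$
b^*(\lambda-S)^{-1}b=\lambda\,e^\top(\lambda^2-Q(\zeta))^{-1}e,\qquad\lambda\notin\mathbb R. \tag{10}
$$

In particular, $b^*S^{2k}b=e^\top Q^ke$. Any pair $(S,b)$ with $S$ Hermitian that satisfies (10) therefore obeys the Gram identity

$$
|Sb\wedge S^3b\wedge S^5b|^2=\det\big[e^\top Q^{j+k+1}e\big]_{j,k=0}^2=:P(\zeta). \tag{11}
$$

**Lemma 8.** *The polynomial $P(\xi,\eta,1)$ has degree at most $18$ and is not a sum of squares of real polynomials.*

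*Proof.* We have $P=\det Q\cdot\det[e\ \ Qe\ \ Q^2e]^2$, and direct computation gives

$$
\det[e\ \ Qe\ \ Q^2e]=\zeta_1^2\zeta_2\zeta_3(2\zeta_3^2-\zeta_1^2-\zeta_2^2).
$$

By (1),

$$
P(\xi,\eta,1)=\xi^4\eta^2(2-\xi^2-\eta^2)^2\,(\xi^4\eta^2+\eta^4+\xi^2-3\xi^2\eta^2).
$$

If a sum of squares is divisible by $\xi$, $\eta$ or $2-\xi^2-\eta^2$, then so is each polynomial being squared, by the sign-changing criterion. Dividing repeatedly, we would find that the last factor is a sum of squares. Its Newton polygon allows only the monomials $\xi^2\eta$, $\eta^2$, $\xi$ and $\xi\eta$ in the polynomials being squared. The coefficient of $\xi^2\eta^2$ would then be nonnegative, whereas it is $-3$. ∎

**Theorem 4.** *The following statements hold for any finite number of fields.*

*(a) There is $R_0>0$, independent of the number of fields, such that $\Sigma_2$ has no symmetric realization in which both $\tilde A$ and $\tilde B$ have range at most $R_0$.*

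*(b) Let $s\ge3$. In every symmetric realization of $\Sigma_s$, the symbol $\tilde A$ is not differentiable at the origin, and*

$$
\int_1^\infty\tau_k(\tilde A,R)\,dR=\infty\qquad\text{for every }k\ge0.
$$

*In particular, $\tilde A$ has infinite range, and its tail is not $O(R^{-1-\epsilon})$ for any $\epsilon>0$.*

*Proof.* (a) Suppose that there is a realization of range at most $R\le1$. The vector $F=Sb\wedge S^3b\wedge S^5b$ has range at most $12R$, and $|F(\omega)|\le c\langle\omega\rangle^9$ by (11). By (3), its derivatives of order ten are bounded by $cR$ on the unit disc. Hence its Taylor polynomial $F_0$ of degree nine satisfies $|F-F_0|\le cR$ there, and

$$
\big|P(\omega,1)-|F_0(\omega)|^2\big|\le cR\qquad\text{for }|\omega|\le1.
$$

The constant does not depend on the realization. If $R$ could be arbitrarily small, then $P(\omega,1)$ would be a limit of sums of squares of degree at most $18$. These form a closed cone, because their nonnegative Gram matrices are bounded in terms of their integrals over the disc. This contradicts Lemma 8.

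(b) Suppose that $\tilde A$, and hence $S$, is differentiable at the origin. Let $\Pi$ be the orthogonal projection onto $\ker S(0)$. Let $S_1(\omega)$ be the compression of $\sum_j\omega_j\partial_jS(0)$ to this kernel.

With respect to the kernel and its orthogonal complement, the matrix $S(t\omega)/t$ has diagonal blocks $S_1(\omega)+o(1)$ and $S(0)/t+O(1)$ as $t\downarrow0$. Its off-diagonal blocks are bounded. For nonreal $\lambda$, block inversion gives

$$
\big(\lambda-S(t\omega)/t\big)^{-1}\longrightarrow\big(\lambda-S_1(\omega)\big)^{-1}\oplus0.
$$

On the other hand, $Q$ is homogeneous of degree two, so (10) gives

$$
b(t\omega)^*\big(\lambda-S(t\omega)/t\big)^{-1}b(t\omega)=\lambda\,e^\top(\lambda^2-Q(\zeta))^{-1}e
$$

for every $t>0$. Since $b$ is continuous, the polynomial pair $(S_1,\Pi b(0))$ satisfies (10). By (11), $P$ is a sum of squares, contradicting Lemma 8.

Now suppose that the integral is finite for some $k$. The tail is nonincreasing in $R$, so there are symbols $K_j$ of range at most $2^j$, for $j\ge1$, with

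$$
\|\tilde A(\omega)-K_j(\omega)\|\le\epsilon_j\langle\omega\rangle^k,\qquad\sum_j2^j\epsilon_j<\infty.
$$

By (3), the series $K_1+\sum_j(K_{j+1}-K_j)$ converges to $\tilde A$ locally in $C^1$. Thus $\tilde A$ is differentiable at the origin, which we have just excluded. ∎

**Remark 3.** Theorems 2 and 4(a) attach a length to $\Sigma_2$: the infimum of the ranges of its symmetric realizations is positive and finite. This length depends only on the input-output behaviour. It is positive even though the system has a differential realization, which has range zero.

## VIII. Conclusion

We studied how far the dissipative couplings of a differential relaxation system must reach when its energy is stored pointwise. In the worst case, the required range is zero on the line, positive but finite in the plane, and infinite from dimension three onward. In the last case, the optimal decay exponent of the tail is one. External and internal relaxation are thus equivalent at the level of existence, but they differ in locality as soon as $s\ge2$.

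Several questions remain. We have not minimized the number of fields in Theorems 2 and 3, and we have no formula for the minimal range in the plane. It would also be useful to characterize the individual systems in dimension $s\ge2$ that admit a differential symmetric realization.
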